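# Bandit Feedback and Submodular Costs: A Characterization for Every Combinatorial Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka and Bilmes asked what is achievable when a combinatorial structure must be chosen online, costs are nonseparable, and feedback is partial. We answer this question for nondecreasing submodular costs and every known family of feasible sets. If only the total cost is observed, no approximation factor avoids exhaustive search. Now suppose the learner also sees how its cost is split among the chosen elements, with the environment choosing any valid split. Then one explicit parameter of the family determines the number of rounds needed, up to polynomial factors and an arbitrarily small change in the approximation factor. For the larger class of fractionally subadditive costs, the same parameter also determines the offline query complexity. On $m$ elements, the worst-case factor attainable in polynomially many rounds is $\Theta(\sqrt m)$. The algorithm that is optimal for each family need not run in polynomial time. A second, efficient algorithm attains the factor $\frac43\sqrt{\beta m}$ from any $\beta$-approximation algorithm for linear costs.

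## 1. Introduction

A network operator who repeatedly selects a route, a tree or a cut usually learns the cost of that selection and little else. For linear costs, this is a mild handicap, since observations of a few solutions yield estimates for all of them. Shared resources and correlated failures break this argument, because the price of an element then depends on what is chosen with it.

Jegelka & Bilmes (2011) modeled such dependencies by submodular costs. Their setting has a ground set $E$ of $m$ elements, a family $\mathcal S\subseteq 2^E$ of feasible structures, and in each round the problem

$$\min f_t(S)\quad\text{subject to } S\in\mathcal S. \tag{1}$$

Their algorithms see all of $f_t$ after each decision, and they left the bandit case open.

We study both standard forms of partial feedback. With *bandit* feedback, the learner sees only $f_t(S_t)$. With *semi-bandit* feedback, it sees what each chosen element cost. A nonseparable cost can be itemized in many ways, so we accept any itemization that overcharges no subset. We call it a *bill*. This notion covers several kinds of observation.

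**Linear costs.** The only deterministic bill lists the weights of the chosen elements. This is the usual semi-bandit model.

**Shared costs.** If elements are purchased one after another, their marginal costs form a bill, whatever the order. Averages of such vectors, including Shapley values, are bills too.

**Correlated failures.** An unknown set of links is down, and a structure fails if it uses one of them. Reporting any one failed link of the structure is a bill. No independence between links is assumed.

**Sampled blame.** The learner may be told its total cost and a single element, drawn in proportion to its share.

### 1.1. Online setting and regret

The family $\mathcal S$ is known, nonempty, and does not contain $\emptyset$. The costs $f_1,\dots,f_T:2^E\to[0,1]$ are fixed in advance. They are nondecreasing and submodular, with $f_t(\emptyset)=0$. We write $b(A)=\sum_{e\in A}b(e)$.

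After playing $S_t\in\mathcal S$, a semi-bandit learner receives a possibly random vector $b_t\in\mathbb R_+^E$ that vanishes outside $S_t$ and satisfies two conditions:

**B1** $\;b_t(S_t)=f_t(S_t)$.

**B2** $\;\mathbb E[b_t(A)\mid \text{history},S_t]\le f_t(A)$ for all $A\subseteq E$.

The history includes all random choices made so far. Subject to these conditions, the environment may choose the bill after seeing $S_t$.

The $\alpha$-regret is

$$R_\alpha(T)=\frac1T\Big(\mathbb E\sum_{t=1}^Tf_t(S_t)-\alpha\min_{S\in\mathcal S}\sum_{t=1}^Tf_t(S)\Big). \tag{2}$$

Since $\mathcal S$ is finite, regret can always be made to vanish eventually. What matters is how soon. The *learning time* $T_\alpha(\varepsilon)$ is the least $T$ for which some semi-bandit learner guarantees $R_\alpha(T)\le\varepsilon$ against all costs and bills.

### 1.2. Contributions and Roadmap

We first observe that with bandit feedback, the number of rounds needed is essentially the number of minimal feasible sets, for every $\alpha$ (§2.1).

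Our main result concerns semi-bandit feedback (§2.2). We define a parameter $N_k(\mathcal S)$, the *dispersion* of the family, which makes no reference to costs. For every family, every $\alpha\ge1$ and every $\varepsilon\in(0,\frac12)$, we prove

$$\varepsilon\,N_{\alpha/(1-2\varepsilon)}\;\le\;T_\alpha(\varepsilon)\;\le\;\tilde O\big(\alpha^2m\,N_\alpha/\varepsilon^2\big). \tag{3}$$

This is a statement about rounds, with unrestricted computation. The lower bound needs only one fixed cost function with two labels.

The upper bound extends to fractionally subadditive costs. For that class, dispersion also governs offline optimization with arbitrary value and subgradient queries (§2.2.1). Thus one bill per round, with costs that change arbitrarily, supports the same factors as polynomially many queries to a fixed cost.

We then bound the dispersion of standard structures (§2.2.2) and give two efficient algorithms (§2.3). The first handles covering constraints and matches the full-information regret bound of Jegelka & Bilmes (2011). The second handles any family with a linear approximation oracle. With an exact oracle, its factor is optimal in the worst case up to a constant. It also improves on their generic factor $O(\sqrt m\log m)$, despite the weaker feedback.

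*Table 1. Dispersion and efficiently attainable factors. Graphs are simple and undirected, with $n$ vertices. Outside the first row, $k\ge2$ is an integer. Lower bounds refer to worst-case instances and apply once the expression inside $\Omega$ exceeds a constant.*

| structure | upper bound on $N_k$ | lower bound on $N_k$ | efficient factor |
|---|---|---|---|
| set cover with frequency $\ell$ (vertex cover: $\ell=2$) | $1$ for $k\ge\ell$ | $e^{\Omega(m)}$ for fixed $k<\ell$ | $\ell$ |
| $(s,t)$-cut | $k^{2\lceil 6m/k^2\rceil}$ | $e^{\Omega(m/k^2)}$ | $\frac43\sqrt m$ |
| spanning tree, perfect matching | $(m+1)^{\lceil n/k\rceil}$ | $e^{\Omega(n/k)}$ | $\frac43\sqrt m\le n$ |
| $(s,t)$-path | $2m$ for $k\ge3n^{2/3}$ | $e^{\Omega(n/k^{3/2})}$ | $\frac43\sqrt m$ |
| arbitrary | $k^{2\lceil 6m/k^2\rceil}$ | $m^{\Omega(\sqrt m/k)}$ | $\frac43\sqrt{\beta m}$, given a $\beta$-oracle |

### 1.3. Related work

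Partial feedback is well understood for linear costs (Cesa-Bianchi & Lugosi, 2012; Audibert et al., 2014), also when only an approximation oracle is available (Kakade et al., 2009; Garber, 2017). Unconstrained bandit submodular minimization is tractable through the Lovász extension (Hazan & Kale, 2012; Lattimore, 2024; Farzin et al., 2026). Those methods play level sets that need not be feasible in Problem (1).

For nonlinear rewards on subsets of a fixed size, Han et al. (2021) show that adversarial bandits can be as hard as treating each subset as a separate arm. Proposition 1 is a simple counterpart for arbitrary families and approximate regret. Kveton et al. (2015) study feedback from a failed link, under independent stochastic failures. Online versions of greedy algorithms (Streeter & Golovin, 2008; Niazadeh et al., 2021) address maximization.

Offline factors for individual structures were established by Goel et al. (2009) and Iwata & Nagano (2009), and a generic factor follows from Goemans et al. (2009). Planting a hidden cheap set is the standard lower-bound method in this literature; see also Svitkina & Fleischer (2011). We show that in the bill model, one such construction is tight for every family. In other settings, offline factors can be lost online for computational reasons (Pedramfar et al., 2026).

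General theories describe ordinary regret through optimization problems over environments (Lattimore & György, 2021; Foster et al., 2022). Dispersion instead concerns approximate regret and depends only on the set system. In this respect it resembles the combinatorial measures used in query learning (Hegedűs, 1995).

### 1.4. Preliminaries and notation

We write $\chi_A$ for the indicator vector of $A$, $(\cdot)_+$ for the positive part, and $\|\cdot\|$ for the Euclidean norm. A *label cost* is a nonnegative combination of functions $\mathbf 1[A\cap L\ne\emptyset]$, one for each label $L\subseteq E$. Label costs are nondecreasing and submodular.

A distribution $\mu$ on $\mathcal S$ has marginals $p^\mu(e)=\mu\{S:e\in S\}$. We call $\mu$ **$k$-dense** if the set $\{e:p^\mu(e)\ge1/k\}$ contains a member of $\mathcal S$. Such a member is a *witness* for $\mu$.

**Definition 1.** *For real $k\ge1$, the dispersion $N_k=N_k(\mathcal S)$ is the least $N$ with the following property: for every distribution $\mu$ on $\mathcal S$, there is a $k$-dense distribution $\mu'$ with $\mu'\le N\mu$ pointwise.*

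In words, every distribution has a $k$-dense component of weight at least $1/N_k$. Point masses are $k$-dense, so $1\le N_k\le|\mathcal S|$. The least $N$ exists because the $k$-dense distributions form a compact set. Clearly $N_k$ is nonincreasing in $k$.

Its two extremes are familiar quantities. A *transversal* is a set that meets every member of $\mathcal S$.

**Lemma 1.** *$N_1$ is the number of inclusion-minimal members of $\mathcal S$. Moreover, $N_k=1$ if and only if every minimal transversal has at most $k$ elements.*

Proofs omitted from the main text appear in the Supplement.

## 2. Strategies

A bill gives a linear lower bound on the cost of every structure, including those not played. This bound is informative only for structures that overlap the billed elements. Our strategies therefore play sets whose elements are shared by many plausible competitors. We first show why some such information is needed.

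### 2.1. Total costs only

**Proposition 1.** *With bandit feedback, $R_1(T)\le\sqrt{2N_1\ln N_1/T}$ is attainable. For every learner and every $\alpha\ge1$, some fixed label cost forces $R_\alpha(T)\ge1-T/N_1$.*

*Proof.* By monotonicity, some minimal feasible set is optimal. The upper bound is the standard guarantee of Exp3 (Auer et al., 2002) for losses on these $N_1$ arms.

For the lower bound, draw a minimal feasible set $S^*$ uniformly, and let $f(A)=\mathbf 1[A\not\subseteq S^*]$. Then $S^*$ costs $0$, and every other feasible set costs $1$. Consider the run in which the learner is always told $1$. It plays $S^*$ with probability at most $T/N_1$. If it does not, it coincides with the true run. $\square$

### 2.2. Dense decompositions

Algorithm 1 keeps exponential weights on $\mathcal S$. It splits the current distribution into a few dense components, draws one, and plays its witness. The bill is then charged to the members of that component. The update follows Exp4 (Auer et al., 2002), with components in place of arms. The decomposition is recomputed in every round.

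---

**Algorithm 1** Play the witness of a dense component

---

**Input:** $k\ge1$, $N=N_k$, $J=\lceil N\ln T\rceil$, $\eta=\sqrt{2\ln|\mathcal S|/(JT)}$

Let $\mu_1$ be uniform on $\mathcal S$. **For** $t=1$ **to** $T$:

1. Set $\rho=\mu_t$.
2. For $i=1,\dots,J$, as long as $\rho$ has total mass $a>0$:
   - choose a $k$-dense distribution $\mu^i\le N\rho/a$, with witness $S^i$;
   - set $\pi_i=a/N$ and $\rho\leftarrow\rho-\pi_i\mu^i$.
3. With probability $\pi_i$, play $S^i$ and set $\hat f_t(S)=b_t(S)\,\mu^i(S)/\mu_t(S)$ for all $S\in\mathcal S$. With the remaining probability, play any feasible set and put $\hat f_t=0$.
4. Set $\mu_{t+1}(S)\propto\mu_t(S)\exp(-\eta\hat f_t(S))$.

---

**Theorem 1.** *For every family $\mathcal S$, every $k\ge1$ and every $T\ge2$, Algorithm 1 achieves*

$$R_k(T)\le k\sqrt{\frac{2\lceil N_k\ln T\rceil\ln|\mathcal S|}{T}}+\frac1T$$

*with semi-bandit feedback.*

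**Theorem 2.** *For every family $\mathcal S$ and all $1\le\alpha<k$, the worst-case regret of every semi-bandit learner satisfies*

$$R_\alpha(T)\ge1-\frac\alpha k-\frac T{N_k}.$$

*This holds even with deterministic bills and a single cost function, with two labels, used in all rounds.*

**Corollary 1.** *The learning time satisfies (3).*

For the corollary, use Theorem 1 with $k=\alpha$ and $\ln|\mathcal S|\le m$, and use Theorem 2 with $k=\alpha/(1-2\varepsilon)$.

*Proof (Thm. 1).* We may assume $|\mathcal S|\ge2$. Step 2 keeps $\rho$ nonnegative, so

$$\sum_i\pi_i\mu^i\le\mu_t. \tag{4}$$

Each iteration removes a $1/N$ fraction of the remaining mass. Hence no component is drawn with probability at most $(1-1/N)^J\le1/T$. All such rounds together cost at most $1$ in expectation.

We need three facts about $\hat f_t$. Let $\mathbb E_t$ denote expectation given the earlier rounds. First, (B2) and (4) imply that every $S\in\mathcal S$ satisfies

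$$\mathbb E_t\hat f_t(S)\le\sum_i\pi_i\frac{\mu^i(S)}{\mu_t(S)}f_t(S)\le f_t(S). \tag{5}$$

Second, if component $i$ is drawn, then $b_t$ is supported on its witness. By (B1),

$$\sum_S\mu_t(S)\hat f_t(S)=b_t\cdot p^{\mu^i}\ge f_t(S_t)/k. \tag{6}$$

Third, $b_t(S)\le1$ and $\pi_i\mu^i\le\mu_t$ give

$$\mathbb E_t\sum_S\mu_t(S)\hat f_t(S)^2\le\sum_i\sum_S\frac{\pi_i\mu^i(S)}{\mu_t(S)}\,\mu^i(S)\le J. \tag{7}$$

For nonnegative losses, exponential weights satisfy, for every $S^*\in\mathcal S$,

$$\sum_t\sum_S\mu_t(S)\hat f_t(S)\le\sum_t\hat f_t(S^*)+\frac{\ln|\mathcal S|}\eta+\frac\eta2\sum_t\sum_S\mu_t(S)\hat f_t(S)^2.$$

This follows by applying $e^{-z}\le1-z+z^2/2$ to the normalizing constants. Taking expectations and inserting (5)–(7) yields

$$\mathbb E\sum_tf_t(S_t)\le1+k\sum_tf_t(S^*)+k\Big(\frac{\ln|\mathcal S|}\eta+\frac{\eta JT}2\Big).$$

The choice of $\eta$ completes the proof. $\square$

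The lower bound rests on duality. If a distribution has no large dense component, then every feasible set has a bill that rules out almost none of its mass.

**Lemma 2.** *Let $N\ge1$, and suppose no distribution $\mu'\le N\mu$ is $k$-dense. Define*

$$K=\{b\in\mathbb R_+^E:\ b(E)\le1,\ \ b\cdot p^{\mu'}\le1/k\ \text{ for all distributions }\mu'\le N\mu\}.$$

*(i) For every $S\in\mathcal S$, some probability vector $b_S$ supported on $S$ lies in $K$.*

*(ii) Every $b\in K$ satisfies $\mu\{A:b(A)>1/k\}<1/N$.*

*Proof.* The distributions $\mu'\le N\mu$ form a nonempty polytope. By assumption, $\max_{\mu'}\min_{e\in S}p^{\mu'}(e)<1/k$. The minimax theorem gives (i).

If the event in (ii) had probability at least $1/N$, conditioning on it would give a distribution $\mu'\le N\mu$ with $b\cdot p^{\mu'}>1/k$. This contradicts $b\in K$. $\square$

*Proof (Thm. 2).* The claim is trivial if $N_k=1$. Otherwise fix $1\le N<N_k$, and take a distribution $\mu$ to which Lemma 2 applies. Draw $S^*\sim\mu$, and in every round use

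$$f(A)=\tfrac1k\,\mathbf 1[A\ne\emptyset]+\big(1-\tfrac1k\big)\,\mathbf 1[A\not\subseteq S^*]. \tag{8}$$

This is a label cost with labels $E$ and $E\setminus S^*$, and $f(S^*)=1/k$.

Suppose the learner plays $S$ and $b_S(S^*)\le1/k$. Since $b_S(S)=1>1/k$, we have $S\not\subseteq S^*$. Hence $f(S)=1=b_S(S)$. Also $b_S(A)\le1/k$ for $A\subseteq S^*$, and $b_S(A)\le1$ for every $A$. Thus $b_S$ is a valid bill, and the environment returns it. If $b_S(S^*)>1/k$, it returns any valid bill.

Consider the reference run in which every play $S$ is answered by $b_S$. This run is independent of $S^*$. By Lemma 2(ii), with probability at least $1-T/N$, all of its plays satisfy $b_S(S^*)\le1/k$. In that event it equals the true run, and the learner pays $1$ in every round.

Averaged over $S^*$, the regret is therefore at least $1-T/N-\alpha/k$, and some $S^*$ attains this. Let $N$ tend to $N_k$. $\square$

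Both theorems also hold in the failed-link model of §1. Theorem 1 applies directly. For Theorem 2, let the failed set be $E$ with probability $1/k$ and $E\setminus S^*$ otherwise, independently across rounds. The mean cost is (8). Whenever $b_S(S^*)\le1/k$, a reported link with distribution $b_S$ can be coupled to lie in the failed set.

#### 2.2.1. COMPARISON WITH OFFLINE OPTIMIZATION

Theorem 1 uses only (B1) and (B2). It therefore covers all *fractionally subadditive* costs with values in $[0,1]$. These are the functions $f(A)=\max_{b\in P}b(A)$ for a polytope $P\subseteq\mathbb R_+^E$. They include nondecreasing submodular costs and worst-case costs over a set of linear scenarios.

An offline *query* submits any $x\in\mathbb R_+^E$ and receives a maximizer of $b\cdot x$ over $P$. This reveals both a value and a subgradient, also at infeasible or fractional points.

**Theorem 3.** *Fix any family $\mathcal S$ and $k\ge1$, and consider offline minimization of fractionally subadditive costs.*

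*(i) For $\alpha<k$, an algorithm that finds an $\alpha$-approximation with probability at least $\frac12$ on every instance needs at least $N_k/2-1$ queries.*

*(ii) For $\varepsilon\in(0,1)$, a $k/(1-\varepsilon)$-approximation can be found with at most $1+kN_k\ln|\mathcal S|/\varepsilon$ queries.*

*Proof.* (i) Assume $N_k>1$, and take $1\le N<N_k$ with $\mu$ and $K$ as in Lemma 2. Draw $S^*\sim\mu$ and set $P=\{b\in K:b(S^*)\le1/k\}$. The optimum is at most $1/k$.

For each query $x$, fix a maximizer $b_x$ over $K$. Whenever $b_x\in P$, it is also a maximizer over $P$, and the oracle returns it. Consider the reference run with these answers, making at most $Q$ queries and returning $S$. With probability at least $1-(Q+1)/N$, all its answers and the vector $b_S$ lie in $P$. The true run then returns $S$, at cost $1$. Hence $(Q+1)/N\ge\frac12$, and we let $N$ tend to $N_k$.

(ii) Keep a set of candidates, initially $\mathcal S$. Let $\mu$ be uniform on the candidates, and take a $k$-dense $\mu'\le N_k\mu$ with witness $S$. Query $\chi_S$, and let $b$ be the answer restricted to $S$. Delete every candidate $A$ with $b(A)\ge(1-\varepsilon)f(S)/k$.

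Under $\mu'$, the variable $b(A)$ is at most $f(S)$ and has mean at least $f(S)/k$. So the deleted candidates have $\mu'$-mass at least $\varepsilon/k$, and form a fraction at least $\varepsilon/(kN_k)$ of all candidates. None remain after the stated number of queries.

When an optimal set $S^*$ is deleted, $f(S^*)\ge b(S^*)\ge(1-\varepsilon)f(S)/k$. It suffices to return the cheapest set queried. $\square$

Part (i) is not claimed for submodular costs, since the polytope $P$ need not be a polymatroid.

#### 2.2.2. BOUNDS ON THE DISPERSION

We begin with the worst case over all families.

**Theorem 4.** *Every family on $m$ elements satisfies $N_k\le k^{2\lceil6m/k^2\rceil}$ for all $k\ge2$. If $m=q^2$ for a prime power $q$ and $1\le k\le q$, some family has $N_k\ge q^{\lfloor q/k\rfloor-1}$.*

By Corollary 1, for every fixed $c>0$, the factor $c\sqrt m$ can be learned in polynomially many rounds on every family. No factor $o(\sqrt m)$ has this property.

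The upper bound counts dimensions of powers of linear forms, an idea used by Latała & Nayar (2020) to compare moments. The lower bound uses the polynomial designs of Nisan & Wigderson (1994).

*Proof.* Put $d=\lceil6m/k^2\rceil$. If $d>m$, then $k^{2d}\ge|\mathcal S|$ and there is nothing to prove. Otherwise, the polynomials of degree at most $d$ on $\{0,1\}^E$ form a space of dimension

$$D\le(em/d)^d\le k^{2d}/2.$$

Fix $\mu$, and take an orthonormal basis $(\phi_j)$ of the restrictions of these polynomials to its support, in $L^2(\mu)$. Since $\mathbb E_\mu\sum_j\phi_j^2\le D$, some $S$ in the support has $\sum_j\phi_j(S)^2\le D$. By Cauchy–Schwarz, every such polynomial $g$ satisfies $g(S)^2\le D\,\mathbb E_\mu g^2$.

Apply this to $g(A)=b(A)^d$, where $b$ is any probability vector supported on $S$:

$$1\le D\,\mathbb E_\mu b(A)^{2d}\le D\big(k^{-2d}+\mu\{A:b(A)>1/k\}\big).$$

Thus $\mu\{A:b(A)>1/k\}\ge k^{-2d}$ for every such $b$. By Lemma 2 with $N=k^{2d}$, some $\mu'\le N\mu$ must be $k$-dense.

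For the lower bound, let $d=\lfloor q/k\rfloor$ and $E=\mathbb F_q^2$. Let $\mathcal S$ consist of the graphs of the $q^d$ polynomials of degree less than $d$, and let $\mu$ be uniform. Distinct members share at most $d-1$ elements. If $\mu'\le N\mu$ is $k$-dense with witness $S$, then

$$d\le q/k\le p^{\mu'}(S)\le d-1+q\,\mu'(S).$$

Hence $\mu'(S)\ge1/q$, which forces $N\ge q^{d-1}$. $\square$

This last obstruction persists if the learner sees the cost of *every subset* of its choice. On the same family, draw $S^*$ uniformly and use the submodular cost

$$f(A)=\tfrac1q\min\big\{q,\ |A\setminus S^*|+\min\{d,|A\cap S^*|\}\big\}.$$

All subsets $A$ of any feasible $S\ne S^*$ cost $|A|/q$, whereas $f(S^*)=d/q\le1/k$. The argument of Proposition 1 gives $R_\alpha(T)\ge1-\alpha/k-T/q^d$.

The remaining bounds in Table 1 follow from two lemmas.

**Lemma 3.** *If all feasible sets have at most $r$ elements and $k$ is an integer, then $N_k\le(m+1)^{\lceil r/k\rceil}$. For $(s,t)$-paths in a simple graph, $N_k\le2m$ whenever $k\ge3n^{2/3}$.*

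**Lemma 4.** *Let $\mu$ be a distribution on $\mathcal S$. Suppose every feasible set contains a set $I$ of $r$ elements such that $\mu\{A:J\subseteq A\}\le\sigma^{|J|}$ for all $J\subseteq I$. Then, for $1\le k<1/\sigma$,*

$$N_k\ge\exp\big(r\cdot\mathrm{kl}(1/k,\sigma)\big),$$

*where $\mathrm{kl}$ is the binary relative entropy. In particular, $N_k\ge e^{r/k}$ if $k\le1/(8\sigma)$.*

### 2.3. Efficient algorithms

Algorithm 1 stores a weight for every feasible set. We now give two algorithms that work in $\mathbb R^E$ instead.

#### 2.3.1. COVERING CONSTRAINTS

Suppose a set is feasible exactly when it meets each member of a collection $\mathcal C$ of sets of size at most $k$. By Lemma 1, $N_k=1$, so no decomposition is needed. Let

$$\mathcal K=\{x\in[0,1]^E:x(C)\ge1\text{ for all }C\in\mathcal C\}.$$

Algorithm 2 is the rounded descent of Jegelka & Bilmes (2011), with the bill replacing the subgradient. It is efficient whenever the Euclidean projection $\Pi_{\mathcal K}$ is.

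---

**Algorithm 2** Threshold and descend along the bill

---

**Input:** $x_1\in\mathcal K$, $\eta=\sqrt{m/T}$

**For** $t=1$ **to** $T$: play $S_t=\{e:x_t(e)\ge1/k\}$, and set $x_{t+1}=\Pi_{\mathcal K}(x_t-\eta b_t)$.

---

**Proposition 2.** *For covering constraints of size at most $k$, Algorithm 2 achieves $R_k(T)\le k\sqrt{m/T}$ with semi-bandit feedback.*

*Proof.* Every $C\in\mathcal C$ contains an element with $x_t(e)\ge1/k$, so $S_t$ is feasible. By (B1), $f_t(S_t)\le k\,b_t\cdot x_t$. Since $\|b_t\|\le1$ and $\mathcal K$ has diameter at most $\sqrt m$, gradient descent (Zinkevich, 2003) gives $\sum_tb_t\cdot x_t\le\sum_tb_t(S^*)+\sqrt{mT}$ for every feasible $S^*$ and every realization. Take expectations and apply (B2). $\square$

#### 2.3.2. A GENERIC ALGORITHM

Now let $\mathcal S$ be arbitrary. A *$\beta$-oracle* takes nonnegative weights and returns a feasible set of at most $\beta$ times the minimum weight.

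Algorithm 3 samples from a distribution with marginals $p_t$ and descends along the bill. This controls $p_t\cdot b_t$, which accounts for the elements that are played often. The rest of the bill is recorded in a counter $U(e)$ for each element.

An element is suspended while its counter exceeds a $1/(4m)$ fraction of the total cost $C$ paid so far. The counters then account for only about a quarter of $C$. Moreover, a large counter is evidence that every structure containing that element has been expensive. The suspension rule is an online counterpart of pruning expensive elements in offline algorithms (Peleg, 2007; Goel et al., 2009).

We use the following variant of the approximate projections of Kakade et al. (2009) and Garber (2017).

**Lemma 5.** *Let $y\in[0,\beta]^E$, and let $A\subseteq E$ contain a feasible set. With $O(T^2)$ oracle calls, a procedure $\mathrm{Project}(y,A)$ returns $x\in[0,\beta]^E$ and an explicit distribution $\nu$ on feasible subsets of $A$ such that*

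*(i) $\|(p^\nu-x)_+\|\le\sqrt{m/T}$;*

*(ii) $\|x-\beta\chi_S\|\le\|y-\beta\chi_S\|$ for every feasible $S\subseteq A$.*

---

**Algorithm 3** Descent with suspension

---

**Input:** a $\beta$-oracle, $\lambda=\sqrt{m/\beta}$, $\eta=\beta\sqrt{m/T}$

Set $y_1=0$, $U=0$, $C=0$. **For** $t=1$ **to** $T$:

1. Set $A_t=\{e:U(e)\le C/(4m)\}$.
2. If $A_t$ contains no feasible set, play any feasible set and put $y_{t+1}=y_t$. Otherwise:
   - compute $(x_t,\nu_t)=\mathrm{Project}(y_t,A_t)$, and put $p_t=p^{\nu_t}$;
   - play $S_t\sim\nu_t$ and receive $b_t$;
   - add $u_t(e)=(1-\lambda p_t(e))_+\,b_t(e)$ to each $U(e)$;
   - set $y_{t+1}=(x_t-\eta b_t)_+$.
3. Add $f_t(S_t)$ to $C$.

---

The test in Step 2 takes one oracle call, with weights $\chi_{E\setminus A_t}$.

**Theorem 5.** *Given a $\beta$-oracle and semi-bandit feedback, Algorithm 3 uses $\mathrm{poly}(m,T)$ arithmetic operations and oracle calls. For $\alpha=\frac43\sqrt{\beta m}$, it achieves*

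$$R_\alpha(T)\le19\,m\sqrt{\beta/T}.$$

*Proof.* Fix $S^*\in\mathcal S$. Let $C_t$ and $U_t$ be the values after round $t$. Let $\tau$ be the last round with $S^*\not\subseteq A_\tau$, or $0$ if there is none. We bound the costs up to and after $\tau$ separately, using $m/\lambda=\lambda\beta=\sqrt{\beta m}$.

*Rounds up to $\tau$.* An element is billed only when it is played. For $e\in S^*$, condition (B2) therefore gives

$$\mathbb E_tu_t(e)\le(1-\lambda p_t(e))_+\,p_t(e)\,f_t(S^*)\le\frac{f_t(S^*)}{4\lambda}. \tag{9}$$

In rounds without an update, we put $u_t=0$. Define

$$Z=\max_{e,t}\Big|\sum_{s\le t}\big(u_s(e)-\mathbb E_su_s(e)\big)\Big|.$$

Doob's inequality, summed over $e$, gives $\mathbb EZ^2\le4\sum_t\mathbb E\|u_t\|^2\le4T$.

If $\tau\ge1$, then $C_{\tau-1}<4m\,U_{\tau-1}(e)$ for some $e\in S^*$. By (9),

$$C_\tau\le\sqrt{\beta m}\sum_{t\le\tau}f_t(S^*)+4mZ+1. \tag{10}$$

This also holds when $\tau=0$.

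*Rounds after $\tau$.* Here $S^*\subseteq A_t$, so every round performs an update. By (B1) and the definition of $u_t$,

$$f_t(S_t)\le\lambda\,p_t\cdot b_t+u_t(E). \tag{11}$$

A counter grows only while its element lies in $A_t$, and by at most $1$ per round. Hence

$$\sum_tu_t(E)=U_T(E)\le C_T/4+m. \tag{12}$$

Put $z=\beta\chi_{S^*}$. For $t>\tau$, Lemma 5(ii) yields

$$\|y_{t+1}-z\|^2\le\|y_t-z\|^2-2\eta\,b_t\cdot(x_t-z)+\eta^2.$$

Sum this inequality, using $\|y_{\tau+1}-z\|^2\le\beta^2m$. Together with Lemma 5(i), it gives

$$\sum_{t>\tau}p_t\cdot b_t\le\beta\sum_{t>\tau}b_t(S^*)+(\beta+1)\sqrt{mT}. \tag{13}$$

Since $\tau$ is not a stopping time, we use a second maximal inequality. Let

$$Z'=\max_t\Big|\sum_{s\le t}\big(b_s(S^*)-\mathbb E_sb_s(S^*)\big)\Big|.$$

Each $b_s(S^*)$ lies in $[0,1]$ and has conditional variance at most $\frac14$, so $\mathbb E(Z')^2\le T$. By (B2),

$$\sum_{t>\tau}b_t(S^*)\le\sum_{t>\tau}f_t(S^*)+2Z'. \tag{14}$$

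*Combining the bounds.* From (10)–(14),

$$\tfrac34C_T\le\sqrt{\beta m}\sum_{t=1}^Tf_t(S^*)+4mZ+2\sqrt{\beta m}\,Z'+2m\sqrt{\beta T}+m+1.$$

Since $\mathbb EZ\le2\sqrt T$ and $\mathbb EZ'\le\sqrt T$, the terms after the first have expectation at most $14m\sqrt{\beta T}$. Multiplying by $4/(3T)$ proves the theorem. $\square$

## 3. Discussion and Open Questions

For linear costs, bandit and semi-bandit feedback differ by polynomial factors. For submodular costs the difference can be exponential. Total costs alone force a search through the minimal structures. One blamed element per round suffices for a factor $O(\sqrt m)$ on every family, and dispersion identifies the families on which one can do better.

Two questions remain open. The first is computational. Our efficient algorithms attain the optimal worst-case order for arbitrary families, and come within logarithmic factors for trees, matchings and cuts. They are not optimal on every family. For paths in dense graphs, we obtain the factor $O(n^{2/3})$ only through Algorithm 1.

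The second concerns richer feedback. Theorem 2 lets the environment choose the bill, and Theorem 3(i) uses costs that need not be submodular. We do not have a comparable formula for submodular costs under arbitrary value queries, or under a prescribed sharing rule such as the Shapley value.

---

# Supplementary material

## 1. Proof of Lemma 1

Let $L$ be the number of minimal feasible sets. For any $\mu$, some minimal set is contained in a sample from $\mu$ with probability at least $1/L$. Conditioning on this event gives a $1$-dense distribution, so $N_1\le L$. Conversely, a $1$-dense distribution supported on minimal sets must be a point mass. Taking $\mu$ uniform on these sets shows $N_1\ge L$.

The equality $N_k=1$ says that every distribution is $k$-dense. Suppose $\mu$ is not. Then $\{e:p^\mu(e)<1/k\}$ is a transversal and contains a minimal one, $B$. Every feasible set meets $B$, so $p^\mu(B)\ge1$. Hence $|B|>k$.

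Conversely, let $B$ be a minimal transversal with $|B|>k$. For each $e\in B$, minimality provides a feasible $S_e$ with $S_e\cap B=\{e\}$. Under the uniform distribution on these sets, every element of $B$ has marginal $1/|B|<1/k$. No feasible set avoids $B$, so this distribution is not $k$-dense. $\square$

## 2. Proof of Lemma 3

**Sets of bounded size.** Fix $\mu$, and put $d=\lceil r/k\rceil$ and $D=(m+1)^d$. Call a set $J$ with $|J|\le d$ *rare* if $\mu\{A:J\subseteq A\}<1/D$. There are at most $D$ sets of size at most $d$. By a union bound, some feasible $S$ has no rare subset.

Partition $S$ into $k$ parts $J_1,\dots,J_k$ of size at most $d$, allowing empty parts, and set

$$\mu'=\frac1k\sum_{i=1}^k\mu(\,\cdot\mid J_i\subseteq A).$$

Then $\mu'\le D\mu$, and every element of $S$ has marginal at least $1/k$.

**Paths.** Fix $\mu$ with marginals $p$, and let $\theta=n^{-2/3}$. Delete the edges with $p(e)<1/(2m)$. A path drawn from $\mu$ survives with probability at least $\frac12$. Give each remaining edge length $0$ if $p(e)\ge\theta$, and length $1$ otherwise. Let $D$ be the distance from $s$ to $t$, and let $n_i$ count the vertices at distance $i$ from $s$.

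For each $0\le i<D$, every surviving path uses an edge of length $1$ between distances $i$ and $i+1$. The graph is simple, so $\theta n_in_{i+1}\ge\frac12$. Thus $n_i+n_{i+1}\ge\sqrt{2/\theta}$. Summing over $i$ gives $D\le n\sqrt{2\theta}$.

Take a shortest path $S$, let $e_1,\dots,e_D$ be its edges of length $1$, and define

$$\mu'=\frac{\theta^{-1}\mu+\sum_{i=1}^D\mu(\,\cdot\mid e_i\in A)}{\theta^{-1}+D}.$$

Then $\mu'\le2m\mu$. Every edge of $S$ has marginal at least $1/(\theta^{-1}+D)$, and $\theta^{-1}+D\le(1+\sqrt2)n^{2/3}$. $\square$

## 3. Proof of Lemma 4

Take a $k$-dense $\mu'\le N_k\mu$, and let $I$ be the subset of its witness given by the hypothesis. Then $\mathbb E_{\mu'}|I\cap A|\ge r/k$. For $z\ge0$, Jensen's inequality gives

$$e^{zr/k}\le N_k\,\mathbb E_\mu e^{z|I\cap A|}=N_k\sum_{J\subseteq I}(e^z-1)^{|J|}\mu\{A:J\subseteq A\}\le N_k\big(1+\sigma(e^z-1)\big)^r.$$

Optimizing over $z$ proves the first claim. The second follows from $\mathrm{kl}(a,\sigma)\ge a\ln(a/\sigma)-a$ and $\ln8>2$. $\square$

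## 4. Lower bounds in Table 1

The last row is Theorem 4. The others apply Lemma 4.

**Set cover.** Take $r=\lfloor m/\ell\rfloor$ disjoint covering constraints of size $\ell$. Let $\mu$ choose one element from each, uniformly and independently. Every feasible set contains one element from each constraint, so $\sigma=1/\ell$ works.

**Cuts.** Join $s$ and $t$ by $r=\lfloor m/(8k)\rfloor$ internally disjoint paths of length $8k$. This is the preceding construction with $\ell=8k$.

**Spanning trees.** Split the vertices of $K_n$, with $n$ even, into equal halves $L$ and $R$. Let $\mu$ use a fixed spanning path on $R$ and attach each vertex of $L$ to an independent uniform vertex of $R$. Given any spanning tree, root it in $R$ and let $I$ consist of the parent edges of the vertices in $L$. Then $r=n/2$ and $\sigma=2/n$.

**Perfect matchings.** Let $\mu$ be uniform on the perfect matchings of $K_{r,r}$, where $r=n/2$. Any $j$ disjoint edges appear together with probability $(r-j)!/r!\le(e/r)^j$. Take $I$ to be the whole matching and $\sigma=e/r$.

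**Paths.** Put $w=\lceil\sqrt{8k}\rceil$ and $r=\lfloor(n-2)/(2w)\rfloor$. Between $s$ and $t$, place $2r$ layers of $w$ vertices. Join consecutive layers completely, and join $s$ and $t$ to the first and last layer. Let $\mu$ choose one uniform vertex in each layer, independently. Every path contains an edge between layers $2i-1$ and $2i$ for each $i\le r$. Let $I$ contain one such edge for each $i$. These edges appear independently under $\mu$, so $\sigma=1/w^2$ works.

## 5. Proof of Lemma 5

We first restrict the oracle to $A$. Given $w\in[0,1]^E$, call it with weights $w+(\beta m+1)\chi_{E\setminus A}$. The optimum is at most $m$, so the returned set $S$ lies in $A$. It satisfies $w(S)\le\beta w(S')$ for every feasible $S'\subseteq A$.

Start with $\nu$ equal to a point mass on any feasible subset of $A$. Repeat the following steps, with $p=p^\nu$ and $w=(p-y)_+$.

1. If $\|w\|^2\le m/T$, return $(y,\nu)$.
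2. Obtain $S$ from the restricted oracle with weights $w$.
3. If $w\cdot(\chi_S-y)>\|w\|^2/2$, return $(y+w,\nu)$.
4. Otherwise replace $\nu$ by its mixture with the point mass on $S$, giving that point mass weight $\gamma=1/(2T)$.

A return in Step 1 clearly satisfies both claims. In Step 3, $x=y+w$ is the coordinatewise maximum of $y$ and $p$. Hence $x\in[0,\beta]^E$ and (i) holds. For every feasible $S'\subseteq A$,

$$\|x-\beta\chi_{S'}\|^2-\|y-\beta\chi_{S'}\|^2=\|w\|^2-2w\cdot(\beta\chi_{S'}-y)\le\|w\|^2-2w\cdot(\chi_S-y)<0,$$

which proves (ii).

It remains to count executions of Step 4. Since $w\cdot(p-y)=\|w\|^2$, that step has $w\cdot(\chi_S-p)\le-\|w\|^2/2$. Apply $(a+h)_+^2\le a_+^2+2a_+h+h^2$ in each coordinate. The next vector $w'$ satisfies

$$\|w'\|^2\le\|w\|^2-\gamma\|w\|^2+\gamma^2m\le\|w\|^2-\frac m{4T^2}.$$

Initially $\|w\|^2\le m$, so Step 4 is executed at most $4T^2$ times. $\square$
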